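\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ent}{\mathsf{H}}

\title{Second-Order Smooth R\'enyi Entropy of Mixing Quantum Information Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smooth R\'enyi entropy of $n$ outputs of an ergodic quantum source is known to first order in $n$. We determine the term of order $\sqrt n$ for every stationary source with finite-dimensional outputs whose trace-distance mixing coefficients are summable. The expansion holds for all orders $\alpha\neq1$, and also for the smooth min- and max-entropy conditioned on quantum side information. If the coefficients decay exponentially, the remainder is $O(\log n)$, as for i.i.d.\ sources. Summability cannot be replaced by any weaker bound on the coefficients: for every non-summable, non-increasing rate, the expansion fails for some classical source that mixes at least at that rate.
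\end{abstract}

\section{Introduction}
Smooth R\'enyi entropy, due to Renner and Wolf \cite{RW04} and in the quantum setting to Renner and K\"onig \cite{RK05}, quantifies compression and randomness extraction at a finite block length. Schoenmakers, Tjoelker, Tuyls and Verbitskiy \cite{STTV07} showed that its rate for a stationary ergodic quantum source is the von Neumann entropy rate $s$. They left the conditional case open. At first order, that case follows from the quantum Shannon--McMillan theorem \cite{BKSS04} and the information-spectrum results of \cite{BD06,DR09}. Recent first-order results cover almost-i.i.d.\ states \cite{MSR26} and the generalized Stein lemma for ergodic sources \cite{SS26}.

For i.i.d.\ sources much more is known. Tomamichel and Hayashi \cite{TH13} found a Gaussian correction of order $\sqrt n$ with remainder $O(\log n)$, and Li \cite{Li14} obtained the same expansion for hypothesis testing. The closest result we know for correlated quantum states is that of Datta, Pautrat and Rouz\'e \cite{DPR16}. They treat hypothesis testing with remainder $o(\sqrt n)$, assuming that the normalized cumulant generating functions converge and are analytic and uniformly bounded on a fixed complex disc. Their examples are high-temperature Gibbs states and quasi-free fermions.

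In this paper we refine the theorem of \cite{STTV07} to
\[
ns+\sqrt{nV}\,\Phi^{-1}(u)+o(\sqrt n),
\]
with or without quantum side information. Here $\Phi$ is the standard normal distribution function, $V$ is a variance rate whose existence is part of the result, and $u$ is determined by the entropy and its smoothing parameter. The source is stationary with finite-dimensional outputs. Our only further assumption is $\sum_g\beta(g)<\infty$, where $\beta(g)$ measures the trace distance from independence of two blocks that are $g$ sites apart (Theorem~\ref{thm:main}). For exponentially decaying $\beta$ the remainder is $O(\log n)$ (Theorem~\ref{thm:fast}). This includes sources with a primitive finite quantum memory, and translation-invariant finite-range spin chains at every positive temperature. Our assumption is stronger than ergodicity, and this is unavoidable: no non-summable rate of mixing suffices (Theorem~\ref{thm:sharp}).

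The core of the proof is a central limit theorem for the conditional information. For classical sources without side information, such theorems were proved by Ibragimov \cite{Ibr62}, under mixing and a regularity condition on the conditional probabilities, and by Haydn \cite{Hay12}, under $\beta(g)=O(g^{-p})$ with $p>8$. Summability is the familiar sharp condition for sums of bounded random variables \cite{Ibr62,Bra97}. However, the logarithm of a block density matrix is not given as a sum of local terms, so neither these results nor quantum limit theorems for local Hamiltonians \cite{CBGAS26} apply directly. Instead we cut blocks in two and control the failure of additivity, a strategy used in commutative settings in \cite{Hay12,MS20}. To carry it out for quantum states, we replace the logarithm by an operator that changes by a bounded amount when a site is deleted.

\section{Preliminaries}
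Hilbert spaces are finite-dimensional and logarithms are natural. Operators on a subsystem are extended by the identity. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\langle Y,Z\rangle=\tr(Y^*Z)$. The fidelity is $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$. For states it is at least $1-\frac12\|\sigma-\tau\|_1$. We use the standard inequality
\begin{equation}\label{eq:dim}
T\leq \dim(C)\,\one_C\otimes\tr_C T\qquad(T\geq0),
\end{equation}
which follows by averaging over the Weyl unitaries of the subsystem $C$. Throughout, $0<\eps<1$.

\begin{definition}[Smooth R\'enyi entropy, \cite{STTV07}]
Let $S_\alpha(\tau)=\frac1{1-\alpha}\log\tr\tau^\alpha$, with the usual limits for $\alpha=0,\infty$. For a state $\sigma$, let $\tau$ range over the operators with $0\leq\tau\leq\sigma$ and $\tr\tau\geq1-\eps$. Then $S_\alpha^\eps(\sigma)$ is the infimum of $S_\alpha(\tau)$ if $0\leq\alpha<1$, and the supremum if $1<\alpha\leq\infty$.
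\end{definition}

\begin{definition}[Smooth conditional entropies, \cite{TCR10}]
For a state $\sigma$ on $AB$, $H^\eps_{\min}(A|B)$ is the largest $h$ for which there are a state $\tau_B$ and an operator $\tilde\sigma\geq0$ with
\[
\tr\tilde\sigma\leq1,\qquad F(\tilde\sigma,\sigma)\geq\sqrt{1-\eps^2},\qquad \tilde\sigma\leq e^{-h}\one_A\otimes\tau_B.
\]
Further, $H^\eps_{\max}(A|B)=-H^\eps_{\min}(A|C)$, where $C$ purifies $\sigma$.
\end{definition}

We treat these entropies together. By $(\Ent,u)$ we denote any of the pairs
\begin{equation}\label{eq:pairs}
(S^\eps_\alpha,\ \eps)\ \text{for }\alpha>1,\qquad
(S^\eps_\alpha,\ 1-\eps)\ \text{for }\alpha<1,\qquad
(H^\eps_{\min},\ \eps^2),\qquad
(H^\eps_{\max},\ 1-\eps^2),
\end{equation}
where $B$ is trivial in the first two cases.

The following construction is due to Nussbaum and Szko{\l}a \cite{NS09}.
\begin{definition}[Coupling, information variable]
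Let $\sigma=\sum_i\lambda_iP_i$ be a state and $Y=\sum_jy_jQ_j$ a Hermitian operator, where $(P_i)$ and $(Q_j)$ are complete families of orthogonal projectors. The \emph{coupling} of $\sigma$ and $Y$ gives $(i,j)$ probability $\lambda_i\tr(P_iQ_j)$. Pairs of probability zero are discarded. If $\sigma$ is a state on $AB$ and $Y=\one_A\otimes\sigma_B$, the \emph{information variable} is $X_\sigma=\log(y_j/\lambda_i)$.
\end{definition}

Put $K=-\log\sigma$, with value $0$ on the kernel. The coupling turns $K$ and $Y$ into random variables, each distributed as the outcome of its measurement in $\sigma$. The matrices $Q_jP_i$ are mutually orthogonal, so
\begin{equation}\label{eq:iso}
\|(f_1(K)-f_2(Y))\sqrt\sigma\|_2^2=\E|f_1(K)-f_2(Y)|^2
\end{equation}
for all functions $f_1,f_2$. For an event $\mathcal E$, let $Z_{\mathcal E}=\sum_{(i,j)\in\mathcal E}Q_jP_i$. For the same reason, $Z=Z_{\mathcal E}$ satisfies
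\begin{equation}\label{eq:Z}
\tr(Z\sigma)=\|Z\sqrt\sigma\|_2^2=1-\|(\one-Z)\sqrt\sigma\|_2^2=\Pr(\mathcal E),\qquad
\tr(Z^*YZ)=\sum_{\mathcal E}y_j\tr(P_iQ_j).
\end{equation}
The mean of $X_\sigma$ is the conditional von Neumann entropy $S(\sigma)-S(\sigma_B)$, and $\E X_\sigma^2=\tr\sigma(\log\sigma-\log\sigma_B)^2$. The information variable of a tensor product is the independent sum of those of the factors.

A \emph{stationary source} $\rho$ is a consistent, translation-invariant family of states $\rho_I$, indexed by the finite sets $I\subset\mathbb Z$. Each site carries a copy of $AB$, of dimension $d$, and $B$ is the side information. We write $\rho(Y)$ for expectations, $\rho^{(n)}=\rho_{\{1,\ldots,n\}}$, $X_n=X_{\rho^{(n)}}$ and $v_n=\Var X_n$.

\begin{definition}[Mixing coefficients]
For $g\geq0$,
\[
\beta(g)=\sup\tfrac12\|\rho_{L\cup R}-\rho_L\otimes\rho_R\|_1,
\]
where $L,R$ range over disjoint finite intervals with at least $g$ sites between them.
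\end{definition}
For classical sources these are the coefficients of absolute regularity. If $\beta(g)\to0$, the source is ergodic.

We recall the two results that we extend. Neither is used in our proofs.
\begin{theorem}[\cite{STTV07}]\label{thm:old}
A stationary ergodic quantum source with entropy rate $s$ satisfies
$\lim_{\eps\to0}\lim_{n\to\infty}\frac1nS^\eps_\alpha(\rho^{(n)})=s$.
\end{theorem}
\begin{theorem}[\cite{TH13}, see also \cite{Tom16}]\label{thm:iid}
For an i.i.d.\ source,
\[
H^\eps_{\min}(A^n|B^n)=n\E X_1+\sqrt{nv_1}\,\Phi^{-1}(\eps^2)+O(\log n).
\]
\end{theorem}

We do use Esseen's smoothing inequality \cite[Section~XVI.3]{Fel71}. If a law has characteristic function $f$, then for all $v,t_0>0$ its Kolmogorov distance to $N(0,v)$ is at most an absolute constant times
\begin{equation}\label{eq:esseen}
\int_{-t_0}^{t_0}\frac{|f(t)-e^{-vt^2/2}|}{|t|}\,dt+\frac1{t_0\sqrt v}.
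\end{equation}
Constants denoted by $C$, or implied by $\lesssim$ and $O(\cdot)$, may depend on the source and on $\alpha,\eps$, but not on block lengths or on $t$.

\section{Main Result}
We first reduce the smooth entropies to quantiles of $X_n$. We then estimate the effect of cutting a block in two, and apply this estimate to summable and to rapidly decaying mixing coefficients.

\subsection{Reduction to Quantiles}
The two lemmas of this subsection are variants of known one-shot bounds \cite{TH13,Li14,NS09}. We prove them in the form we need, with no dependence on the spectrum of the state. For a state $\sigma$ on $AB$, define
\[
e_\sigma(x)=\min\{\tr\sigma(\one-T):\ 0\leq T\leq\one,\ \tr_AT\leq e^x\one_B\}.
\]
Clearly $|e_\sigma-e_\tau|\leq\frac12\|\sigma-\tau\|_1$. Call two non-increasing functions $f_1,f_2$ \emph{$(h,\delta)$-close} if $f_1(x+h)\leq f_2(x)+\delta$ and $f_2(x+h)\leq f_1(x)+\delta$ for all $x$.

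\begin{lemma}\label{lem:test}
Let $0<\eta\leq1$.
\begin{enumerate}
\item The functions $e_\sigma(x)$ and $\Pr(X_\sigma>x)$ are $(4\log(1/\eta),9\eta)$-close.
\item If $\tau$ extends $\sigma$ to $(AA')(BB')$ and $D=\dim(A'B')$, then $e_\sigma$ and $e_\tau$ are $(2\log(D/\eta),3\eta)$-close.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Put $p=\Pr(X_\sigma>x)$ and $Z=Z_{\{X_\sigma\leq x\}}$. Let $\Pi$ be the spectral projector of $ZZ^*$ for $[\eta^2,\infty)$. Since $\|(\one-\Pi)Z\|\leq\eta$ and $\Pi\leq\eta^{-2}ZZ^*$, (\ref{eq:Z}) gives
\[
\|(\one-\Pi)\sqrt\sigma\|_2\leq\sqrt p+\eta,\qquad \tr(\sigma_B\tr_A\Pi)\leq e^x\eta^{-2}.
\]
Let $\Pi_B$ be the spectral projector of $\tr_A\Pi$ for $[0,e^x\eta^{-4}]$. By Markov's inequality, $\tr\sigma(\one-\Pi_B)\leq\eta^2$. Thus $T=\Pi_B\Pi\Pi_B$ has $\tr_AT\leq e^x\eta^{-4}\one_B$ and $\tr\sigma(\one-T)\leq\eta^2+(\sqrt p+2\eta)^2\leq p+9\eta$.

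Conversely, let $T$ attain $e_\sigma(x)$, and let $\mathcal E=\{X_\sigma>x+2\log(1/\eta)\}$. Then
\[
\sum_{\mathcal E}\lambda_i\|Q_jTP_i\|_2^2\leq\eta^2e^{-x}\tr(T^2(\one_A\otimes\sigma_B))\leq\eta^2.
\]
Applying the orthogonal projection $W\mapsto\sum_{\mathcal E}Q_jWP_i$ to $\sqrt\sigma=(\one-T)\sqrt\sigma+T\sqrt\sigma$ gives $\sqrt{\Pr(\mathcal E)}\leq\sqrt{e_\sigma(x)}+\eta$, which suffices.

2) Extending a test by the identity gives $e_\tau(x+\log D)\leq e_\sigma(x)$. Conversely, let $T$ attain $e_\tau(x)$, and let $\Pi$ be the spectral projector of $\tr_{A'B'}T$ for $[\eta^2/D,\infty)$. Then $\tr_A\Pi\leq D^2\eta^{-2}e^x\one_B$. By (\ref{eq:dim}) and $T^2\leq T$ we have $\|(\one-\Pi)T\|\leq\eta$. Hence $\|(\one-\Pi)\sqrt\tau\|_2\leq\sqrt{e_\tau(x)}+\eta$, and we square this inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:quant}
Let $x(u)=\min\{x:\Pr(X_\sigma\leq x)\geq u\}$. For each pair in (\ref{eq:pairs}) and $0<\delta<\min(u,1-u)$,
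\[
x(u-\delta)-C\log(2/\delta)\leq\Ent(\sigma)\leq x(u+\delta)+C\log(2/\delta),
\]
where $C$ depends only on $\alpha$ and $\eps$.
\end{lemma}
\begin{IEEEproof}
We start with $S^\eps_\alpha$. As noted in \cite{STTV07}, Weyl monotonicity shows that the ordered eigenvalues $\nu_i$ of an admissible $\tau$ and $\lambda_i$ of $\sigma$ satisfy $\nu_i\leq\lambda_i$. So every index set of $\lambda$-mass at least $\eps+\delta$ has $\nu$-mass at least $\delta$.

Let $\alpha>1$. Keeping only the eigenvalues $\lambda_i\leq e^{-x(\eps)}$ gives $S^\eps_\alpha\geq x(\eps)$. For $x=x(\eps+\delta)$, the at most $e^x$ indices with $\lambda_i\geq e^{-x}$ have $\nu$-mass at least $\delta$. Hence $\sum\nu_i^\alpha\geq\delta^\alpha e^{(1-\alpha)x}$ and $\max\nu_i\geq\delta e^{-x}$, which gives the upper bound.

Let $\alpha<1$. Keeping only the eigenvalues $\lambda_i\geq e^{-x(1-\eps)}$ gives $S^\eps_\alpha\leq x(1-\eps)$. For $x=x(1-\eps-\delta)$, the indices with $\lambda_i\leq e^{-x}$ have $\nu$-mass at least $\delta$. Hence $\sum_{\nu_i>0}\nu_i^\alpha\geq\delta e^{(1-\alpha)x}$, which gives the lower bound.

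Next consider $H^\eps_{\min}$. Put $x=x(\eps^2)$, $Y=\one_A\otimes\sigma_B$ and $W=\sum_{i,j}e^{-|X_\sigma(i,j)-x|/2}Q_jP_i$. The function $e^{-|y|/2}$ is the characteristic function of a Cauchy law. Thus $W$ is an average of the contractions $e^{-itx}Y^{it}\sigma^{-it}$ (powers are taken on the supports), and $\|W\|\leq1$. With $\chi=\min(1,e^{X_\sigma-x})$, set
\[
M=e^{-x/2}\sqrt Y\,W=\sum_{i,j}\chi(i,j)\sqrt{\lambda_i}\,Q_jP_i.
\]
Then $MM^*\leq e^{-x}Y$ and $\langle\sqrt\sigma,M\rangle=\E\chi\geq\E\chi^2=\|M\|_2^2\geq1-\eps^2$. By Uhlmann's theorem, $MM^*/\|M\|_2^2$ has fidelity at least $\sqrt{1-\eps^2}$ with $\sigma$. So $H^\eps_{\min}\geq x+\log(1-\eps^2)$.

For the upper bound put $x=x(\eps^2+\delta)+4\log(18/\delta)$. Lemma~\ref{lem:test} gives $e_\sigma(x)\leq1-\eps^2-\delta/2$. Let $h$ and $\tilde\sigma$ be admissible in the definition of $H^\eps_{\min}$. Measuring an optimal test does not decrease the fidelity, so $\sqrt{1-\eps^2}\leq e^{(x-h)/2}+\sqrt{e_\sigma(x)}$. Hence $h\leq x+2\log(4/\delta)$.

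Finally, in a purification of $\sigma$, the pair $(\lambda_i,y_j)$ is distributed as the outcome of measuring the commuting observables $\sigma_C$ and $\sigma_B$. Exchanging $B$ and $C$ therefore changes the sign of the information variable. The bounds for $H^\eps_{\max}$ follow from those for $H^\eps_{\min}$, whose proofs used only $\Pr(X_\sigma\geq x(\eps^2))\geq1-\eps^2$ and $\Pr(X_\sigma\leq x(\eps^2+\delta))\geq\eps^2+\delta$.
\end{IEEEproof}

\subsection{Cutting a Block}
For an interval $I$, let $I(a,b)$ be what remains after deleting $a$ sites on the left and $b$ sites on the right. With $\rho_\emptyset=1$, define
\[
\omega_I=\sum_{a,b\geq0,\ a+b\leq|I|}(2d)^{-a-b}\rho_{I(a,b)},
\]
as an operator on the sites of $I$. It is invertible, $\omega_I\geq\rho_I$, and $\tr\omega_I\leq\sum_{a,b}2^{-a-b}\leq4$.

Let $K_I$ and $H_I$ be $-\log\rho_I$ and $-\log\omega_I$, each with its mean in $\rho$ subtracted. Define $K^B_I$ and $H^B_I$ in the same way from the $B$-marginal of the source. That marginal has mixing coefficients at most $\beta$, so each estimate for $K,H$ below also holds for $K^B,H^B$. Put
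\begin{equation}\label{eq:phi}
U_I=e^{-itH_I^B}e^{itH_I},\qquad \bar X_n=X_n-\E X_n,\qquad
\varphi_n(t)=\E e^{it\bar X_n}=\rho(e^{-itK_I^B}e^{itK_I})\quad(|I|=n).
\end{equation}

From now on, $I$ is an interval of $n=l+r$ sites, cut into a left part $L$ of length $l$ and a right part $R$ of length $r\geq0$. Consider a family of operators $Y_J$ acting on the subintervals $J$ of $I$, with $Y_\emptyset$ a scalar. We call it \emph{$\kappa$-Lipschitz} if deleting an endpoint of $J$ changes $Y_J$ by at most $\kappa$ in operator norm. We write $\Cov(Y,Y')=\rho(YY')-\rho(Y)\rho(Y')$.

\begin{lemma}\label{lem:lip}
The family $H_J$ is $O(1)$-Lipschitz. Consequently, $\|H_J\|\lesssim n$, the powers $H_J^a$ ($a=2,3$) are $O(n^{a-1})$-Lipschitz, and $e^{itH_J}$ and $U_J$ are $O(|t|)$-Lipschitz. If $Y_J$ is $\kappa$-Lipschitz and $Y'_J$ is $\kappa'$-Lipschitz, then
\begin{equation}\label{eq:cov}
|\Cov(Y_L,Y'_R)|\leq2\kappa\kappa'\sum_{g<n}(g+1)\beta(g).
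\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $J'$ be $J$ without its left endpoint; the other endpoint is symmetric. The terms of $\omega_J$ with $a\geq1$ add up to $\omega_{J'}/(2d)$. By (\ref{eq:dim}), those with $a=0$ and $b<|J|$ add up to at most $d\,\omega_{J'}$. The remaining term is at most $\omega_{J'}/(2d)$. Hence $\omega_{J'}/(2d)\leq\omega_J\leq2d\,\omega_{J'}$. Operator monotonicity of the logarithm gives $\|H_J-H_{J'}\|\leq2\log(2d)$. The consequences follow from $H_\emptyset=0$ and $\|e^{itY}-e^{itY'}\|\leq|t|\,\|Y-Y'\|$ for Hermitian $Y,Y'$.

For (\ref{eq:cov}), write $Y_L$ and $Y'_R$ as telescoping sums by deleting sites one at a time, starting at the cut. The increments with indices $a,b\geq0$ act on intervals that are $a+b$ sites apart. Their covariance is therefore at most $2\kappa\kappa'\beta(a+b)$ in absolute value.
\end{IEEEproof}

\begin{lemma}\label{lem:cut}
In the coupling of $\rho_I$ and $\omega_L\otimes\omega_R$, the variable $\Delta=K_I-(H_L+H_R)$ has mean zero, and
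\begin{equation}\label{eq:delta}
\E|\Delta|^a\lesssim1+\sum_{g<n}(g+1)^{a-1}\beta(g)\qquad(1\leq a\leq4).
\end{equation}
If $\sum_g\beta(g)<\infty$, then $\E X_n=ns+O(1)$ for a constant $s$.
\end{lemma}
\begin{IEEEproof}
Write $\omega=\omega_L\otimes\omega_R=\sum_jy_jQ_j$ and $\Lambda=\log(\lambda_i/y_j)$, so that $\Delta=\E\Lambda-\Lambda$. Let $x\geq0$. First, $\Pr(\Lambda<-x)\leq e^{-x}\tr\omega\leq16e^{-x}$.

For the upper tail, let $g\leq r$ and let $R'$ be $R$ without its first $g$ sites. Viewed as a vector, $\sqrt{\rho_I}$ purifies $\rho_{L\cup R'}$. By Uhlmann's theorem, there is a matrix $W$ on the sites of $I$ such that $WW^*$ has marginal $\rho_L\otimes\rho_{R'}$ and $\|W-\sqrt{\rho_I}\|_2^2\leq2\beta(g)$. By (\ref{eq:dim}) and the definition of $\omega$,
\[
WW^*\leq d^g\rho_L\otimes\rho_{R'}\leq(2d^2)^g\omega.
\]
Put $p=\Pr(\Lambda>x)$ and $Z=Z_{\{\Lambda>x\}}$. By (\ref{eq:Z}), $\tr(Z^*\omega Z)\leq e^{-x}p$, and so
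\[
p=\langle\sqrt{\rho_I}-W,Z\sqrt{\rho_I}\rangle+\langle Z^*W,\sqrt{\rho_I}\rangle
\leq\sqrt{2\beta(g)p}+\sqrt{(2d^2)^ge^{-x}p}.
\]
Thus $p\leq4\beta(g)+2(2d^2)^ge^{-x}$. If $g=r$ we can take $W=\sqrt{\rho_I}$, and the first term disappears. With $c=2\log(2d^2)$ and $g=\min(\lfloor x/c\rfloor,r)$ we obtain
\[
\Pr(|\Lambda|>x)\leq4\beta(\lfloor x/c\rfloor)\,1_{\{x<cn\}}+18e^{-x/2}.
\]
Integration gives (\ref{eq:delta}).

If $\sum\beta(g)<\infty$, then $\E\Lambda=-S(\rho_I)-\rho(\log\omega_L)-\rho(\log\omega_R)$ is bounded. The case of an empty right part shows that $-\rho(\log\omega_J)=S(\rho_J)+O(1)$ for every interval $J$. Hence $S(\rho^{(l+r)})-S(\rho^{(l)})-S(\rho^{(r)})$ is bounded. By Fekete's lemma, applied in both directions, $S(\rho^{(n)})$ is linear in $n$ up to $O(1)$. The same holds for the $B$-marginal.
\end{IEEEproof}

\subsection{Summable Case}
In this subsection $\sum_g\beta(g)<\infty$. Since $\beta$ is non-increasing, $\beta(g)\lesssim1/g$. For $x\geq1$ and $n\geq4$ put
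\[
\gamma(x)=x^{-1/4}+\sum_{g\geq1}\beta(g)\min(g/x,x/g)^{1/4},\qquad
\Gamma(n)=\int_{\sqrt n}^n\gamma(x)\frac{dx}x.
\]
The function $\gamma$ is bounded, $\gamma(y)\leq\gamma(x)\max(x/y,y/x)^{1/4}$, and $\int_1^\infty\gamma(x)\,dx/x<\infty$. In particular, $\gamma(n)\lesssim\Gamma(n)\to0$. Comparing term by term gives
\begin{equation}\label{eq:gamma}
1+\sum_{g<n}(g+1)^{a-1}\beta(g)\lesssim n^{a-1}\gamma(n)\qquad(4/3\leq a\leq4).
\end{equation}
Let $q(x)=\cos x-1+x^2/2$. This function lies between two positive multiples of $\min(x^2,x^4)$, so $q(x+y)\lesssim q(x)+q(y)$.

\begin{lemma}\label{lem:tail}
We have $v_n\lesssim n$, and $\E q(t\bar X_n)\lesssim nt^2(\Gamma(n)+nt^2)$ for all real $t$ and $n\geq4$.
\end{lemma}
\begin{IEEEproof}
Let $Y_n$ and $S$ be the outcomes of measuring $H_I$ and $H_L+H_R$, where $l=\lfloor n/2\rfloor$ and $r=\lceil n/2\rceil$. Lemma~\ref{lem:cut} couples each of them to $K_I$; for $Y_n$ we use the cut with empty right part. Gluing the two couplings along $K_I$ gives
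\[
Y_n=S+\Delta',\qquad\E\Delta'=0,\qquad\E|\Delta'|^a\lesssim n^{a-1}\gamma(n)\quad(4/3\leq a\leq4).
\]
We will iterate this halving. After $j$ steps, with $2^j\leq n$, the lengths are $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$.

Let $y_n$ and $z_n$ be the $L^2$ and $L^4$ norms of $Y_n$. By (\ref{eq:cov}), $y_n\leq\sqrt2\max(y_l,y_r)+C\sqrt n$, so $y_n\lesssim\sqrt n\log(2n)$. Expanding $(H_L+H_R)^4$ and using Lemma~\ref{lem:lip},
\begin{equation}\label{eq:four}
\E S^4\leq z_l^4+z_r^4+6y_l^2y_r^2+Cn^2\sum_{g<n}(g+1)\beta(g).
\end{equation}
Since $\gamma(n)\geq n^{-1/4}$, this gives $z_n\leq2^{1/4}\max(z_l,z_r)+C(n^3\gamma(n))^{1/4}$. On iteration, step $j$ contributes $O(2^{-7j/16})$ times $(n^3\gamma(n))^{1/4}$. Hence $z_n^4$ and $\E S^4$ are $O(n^3\gamma(n))$, and H\"older's inequality gives
\[
\E|S\Delta'|\lesssim(n^3\gamma(n))^{1/4}(n^{1/3}\gamma(n))^{3/4}=n\gamma(n).
\]
Because $\E\Delta'=0$,
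\[
|\E e^{itY_n}-\E e^{itS}|
=\big|\E[e^{itS}(e^{it\Delta'}-1-it\Delta')]+it\,\E[(e^{itS}-1)\Delta']\big|
\lesssim t^2n\gamma(n).
\]
Applying (\ref{eq:cov}) to $e^{itH_L}$ and $e^{itH_R}$, we conclude that
\begin{equation}\label{eq:defect}
|\E e^{itY_n}-\E e^{itY_l}\,\E e^{itY_r}|\lesssim t^2n\gamma(n).
\end{equation}

Divide (\ref{eq:defect}) by $t^2$ and let $t\to0$. This gives $|y_n^2-y_l^2-y_r^2|\lesssim n\gamma(n)$. Since $\sum_j\gamma(2^j)<\infty$, we get $y_n^2\lesssim n$.

Now iterate (\ref{eq:defect}) only $\lceil\frac12\log_2n\rceil$ times. We obtain a sum $\Sigma$ of independent variables distributed as $Y_{n_i}$, with $\sum n_i=n$ and $n_i\leq\lceil\sqrt n\rceil$, such that
\[
|\E e^{itY_n}-\E e^{it\Sigma}|\lesssim t^2n\Gamma(n),\qquad|\E Y_n^2-\E\Sigma^2|\lesssim n\Gamma(n).
\]
Moreover, $\E\Sigma^4\lesssim\sum n_i^3+n^2\lesssim n^2$. Hence $\E q(tY_n)\lesssim t^2n\Gamma(n)+t^4n^2$.

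By Lemma~\ref{lem:cut} and (\ref{eq:gamma}), this bound and the bound $O(n)$ on the second moment pass from $Y_n$ to $K_I$. They hold for $K^B_I$ as well. Finally, $\bar X_n$ is the difference of two variables distributed as $K_I$ and $K^B_I$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\rho$ be a stationary source with finite-dimensional outputs $AB$ and $\sum_g\beta(g)<\infty$. Then the limits $s=\lim\E X_n/n$ and $V=\lim v_n/n$ exist and are finite, and $(X_n-ns)/\sqrt n$ converges in law to $N(0,V)$. For every $0<\eps<1$ and each pair in (\ref{eq:pairs}),
\begin{equation}\label{eq:main}
\Ent(\rho^{(n)})=ns+\sqrt{nV}\,\Phi^{-1}(u)+o(\sqrt n).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We first show that, for every cut $n=l+r$ and $0<|t|\leq1$,
\begin{equation}\label{eq:rough}
|\varphi_n(t)-\varphi_l(t)\varphi_r(t)|\lesssim|t|^{1/2}.
\end{equation}
By (\ref{eq:iso}) and (\ref{eq:delta}) with $a=1$,
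\[
\|(e^{itK_I}-e^{it(H_L+H_R)})\sqrt{\rho_I}\|_2^2\leq2|t|\,\E|\Delta|\lesssim|t|.
\]
The same bound holds for the $B$-operators, because $\|Y\sqrt{\rho_I}\|_2^2=\rho(Y^*Y)$ depends only on the marginal on which $Y$ acts. By (\ref{eq:phi}), $\varphi_n(t)=\rho(U_LU_R)+O(|t|^{1/2})$. Cuts with an empty part show likewise that $\varphi_l(t)$ and $\varphi_r(t)$ are within $O(|t|^{1/2})$ of $\rho(U_L)$ and $\rho(U_R)$. Deleting the first $\min(g,r)$ sites of $R$ gives $|\Cov(U_L,U_R)|\lesssim g|t|+\beta(g)$. The choice $g=\lceil|t|^{-1/2}\rceil$ proves (\ref{eq:rough}).

Let $n^{0.9}\leq p\leq n^{0.95}$ and $k=\lfloor n/p\rfloor$. Cut off $k$ blocks of length $p$. The remaining block has variance $O(p)$, so
\begin{equation}\label{eq:blocks}
|\varphi_n(t)-\varphi_p(t)^k|\lesssim k|t|^{1/2}+pt^2.
\end{equation}
Take $t=n^{-0.55}$. Then the right-hand side is $O(nt^2\,n^{-0.05})$, and $\varphi_p^k=1+k(\varphi_p-1)+O((nt^2)^2)$. We take real parts, use $\operatorname{Re}\varphi_n(t)=1-v_nt^2/2+\E q(t\bar X_n)$, and divide by $nt^2=n^{-0.1}$. Lemma~\ref{lem:tail} yields
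\begin{equation}\label{eq:var}
|v_n/n-v_p/p|\lesssim\Gamma(n)+\Gamma(p)+n^{-0.05}.
\end{equation}
Put $p_j=\lceil\exp(1.02^j)\rceil$. For large $j$, (\ref{eq:var}) applies with $p=p_j$ to every $n\in[p_{j+3},p_{j+4}]$. The oscillation of $v_n/n$ on this interval is therefore at most a constant times
\[
\int_{\sqrt{p_j}}^{p_{j+4}}\gamma(x)\frac{dx}x+p_j^{-0.05}.
\]
Each $x$ lies in a bounded number of these ranges of integration, so the oscillations are summable. Consecutive intervals share an endpoint, and hence $v_n/n$ has a finite limit $V$.

Now fix a real $y$, and take $t=y/\sqrt n$ and $p=\lceil n^{0.9}\rceil$. The right-hand side of (\ref{eq:blocks}) tends to zero. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tail},
\[
|\varphi_p(t)-1+v_pt^2/2|\leq\E\min(|t\bar X_p|^2,|t\bar X_p|^3)
\lesssim\big(t^2v_p\,\E q(t\bar X_p)\big)^{1/2}=o(p/n).
\]
Thus $\varphi_n(y/\sqrt n)\to e^{-Vy^2/2}$. Since $\E X_n=ns+O(1)$, the central limit theorem follows. It gives $x(u')=ns+\sqrt{nV}\,\Phi^{-1}(u')+o(\sqrt n)$ for every $u'\in(0,1)$, also when $V=0$. To obtain (\ref{eq:main}), apply Lemma~\ref{lem:quant} with fixed $\delta$, let $n\to\infty$, and then let $\delta\to0$.
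\end{IEEEproof}

\subsection{Rapidly Mixing Case}
We now assume $\sum_gg^3\beta(g)<\infty$. The right-hand side of (\ref{eq:delta}) and the sum in (\ref{eq:cov}) are then bounded.

\begin{lemma}\label{lem:fast}
We have $|\sqrt{v_n}-\sqrt{nV}|\lesssim1$. For $n=l+r$, $w=v_n-v_l-v_r$ and all real $t$,
\begin{equation}\label{eq:fast}
|\varphi_n-\varphi_l\varphi_r|\lesssim|t|,\qquad
|\varphi_n-\varphi_l\varphi_r+wt^2/2|\lesssim n|t|^3.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $M_J=H_J-H^B_J$. By (\ref{eq:iso}) and Lemma~\ref{lem:cut},
\[
\sqrt{v_n}=\|(K_I-K^B_I)\sqrt{\rho_I}\|_2=\|(M_L+M_R)\sqrt{\rho_I}\|_2+O(1)
\]
for every cut, including the cut with $R$ empty. Since $\Cov(M_L,M_R)=O(1)$, it follows that $|\sqrt{v_{2n}}-\sqrt{2v_n}|\lesssim1$. As $2^{-j}v_{2^jn}\to nV$, summing a geometric series proves the first claim.

Using $y_n^2\lesssim n$ in (\ref{eq:four}) now gives $z_n\leq2^{1/4}\max(z_l,z_r)+C\sqrt n$ for a halving cut. So $z_n\lesssim\sqrt n$. Hence $H_J,K_J,H^B_J,K^B_J$ all have $L^4$ norm $O(\sqrt n)$ for $J\subseteq I$.

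Call a function of $t$ \emph{small} if it is $O(|t|)$ and differs from a polynomial of degree at most two by $O(n|t|^3)$. It suffices to show that $\varphi_n-\varphi_l\varphi_r$ is small, because the polynomial must then be the Taylor polynomial $-wt^2/2$.

Let $K,K',G$ be observables with $L^4$ norms $O(\sqrt n)$ in a state $\sigma$. Suppose that $K$ and $K'$ are coupled so that (\ref{eq:iso}) holds and $\E|K-K'|^4\lesssim1$. We claim that
\begin{equation}\label{eq:replace}
\langle e^{itG}\sqrt\sigma,(e^{itK}-e^{itK'})\sqrt\sigma\rangle\quad\text{is small.}
\end{equation}
The bound $O(|t|)$ is immediate. Let $\psi_a(x)=e^{ix}-\sum_{b<a}(ix)^b/b!$ and $W_a=(\psi_a(tK)-\psi_a(tK'))\sqrt\sigma$. Up to a quadratic polynomial, the expression in (\ref{eq:replace}) equals
\[
\langle\psi_2(tG)\sqrt\sigma,W_1\rangle+\langle itG\sqrt\sigma,W_2\rangle+\E[\psi_3(tK)-\psi_3(tK')].
\]
We have $|\psi_a(x)-\psi_a(y)|\leq|x-y|(|x|+|y|)^{a-1}$. By (\ref{eq:iso}) and the Cauchy--Schwarz inequality, the three terms are $O(nt^2\cdot|t|)$, $O(\sqrt n|t|\cdot\sqrt n\,t^2)$ and $O(n|t|^3)$. This proves the claim.

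Apply (\ref{eq:replace}) twice in the state $\rho_I$, replacing $K_I$ by $H_L+H_R$ and then $K^B_I$ by $H^B_L+H^B_R$. This shows that $\varphi_n-\rho(U_LU_R)$ is small. In the state $\rho_L\otimes\rho_R$, with the product couplings, we replace $K_L+K_R$ and $K^B_L+K^B_R$ in the same way. This shows that $\varphi_l\varphi_r-\rho(U_L)\rho(U_R)$ is small.

It remains to consider $\Cov(U_L,U_R)$. By (\ref{eq:cov}), it is $O(\min(1,t^2))=O(|t|)$. Write $U_J=\one+itM_J+N_J$. The $t$-derivative of $N_J$ is $i(e^{-itH^B_J}M_Je^{itH_J}-M_J)$. When an endpoint of $J$ is deleted, the change of $M_J$ alters this derivative by $O(1)\cdot O(n|t|)$, and the change of the exponentials alters it by $O(n)\cdot O(|t|)$. So $N_J$ is $O(nt^2)$-Lipschitz. By (\ref{eq:cov}),
\[
\Cov(U_L,U_R)+t^2\Cov(M_L,M_R)=\Cov(N_L,U_R)+\Cov(itM_L,N_R)=O(n|t|^3).
\]
\end{IEEEproof}

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, suppose that $\sum_gg^3\beta(g)<\infty$, and put
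\[
\theta_n=\log(2n)+\min_{g\geq0}\big(g+\sqrt n\,\beta(g)\big).
\]
Then the remainder in (\ref{eq:main}) is $O(\theta_n)$, and it is $O(1)$ if $V=0$. In particular, if $\beta$ decays exponentially,
\[
\Ent(\rho^{(n)})=ns+\sqrt{nV}\,\Phi^{-1}(u)+O(\log n).
\]
\end{theorem}
\begin{IEEEproof}
If $V=0$, then $v_n$ is bounded by Lemma~\ref{lem:fast}, and the claim follows from Chebyshev's inequality and Lemma~\ref{lem:quant}. Assume $V>0$. Let $D_n$ be the Kolmogorov distance between $\bar X_n$ and $N(0,v_n)$. We will show that $D_n\lesssim\theta_n/\sqrt n$.

Put $\chi_n=e^{-v_nt^2/2}$ and $f_n=\varphi_n-\chi_n$, and use halving cuts. By Lemma~\ref{lem:fast}, $w=O(\sqrt n)$, so
\[
|\chi_n-\chi_l\chi_r+wt^2/2|\lesssim\sqrt n\,t^2\min(1,nt^2)\leq n|t|^3.
\]
With (\ref{eq:fast}) this gives $|f_n|\leq|f_l|+|f_r|+Cn|t|^3$. As $|f_1|\lesssim|t|^3$, we get
\begin{equation}\label{eq:f1}
|f_n(t)|\lesssim n\log(2n)\,|t|^3.
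\end{equation}
Next we claim that, for a constant $C_1$ and all sufficiently small $t\neq0$,
\begin{equation}\label{eq:f2}
\sup_n|f_n(t)|\leq b(t):=C_1|t|\log(1/|t|).
\end{equation}
Fix a large constant $N$. For $n\leq N/t^2$ the bound follows from (\ref{eq:f1}). For $n>N/t^2$ we have $\chi_l,\chi_r\leq1/8$ and $|\chi_n-\chi_l\chi_r|\lesssim\sqrt n\,t^2e^{-nVt^2/4}\lesssim|t|$. The first bound in (\ref{eq:fast}) then gives
\[
|f_n|\leq\tfrac18(|f_l|+|f_r|)+|f_lf_r|+C|t|.
\]
If $C_1\geq2C$, $|t|\leq1/e$ and $b(t)\leq1/4$, induction on $n$ proves (\ref{eq:f2}).

We also need an integrated bound. Let $\nu$ be the law of $\bar X_m$ minus $N(0,v_m)$. Integrating by parts in the inner integral,
\begin{equation}\label{eq:f3}
\int_{-1}^1|f_m|^2dt\lesssim\int_{\mathbb R}|f_m|^2e^{-t^2/2}dt
=\sqrt{2\pi}\iint e^{-(x-y)^2/2}\,d\nu(x)\,d\nu(y)\lesssim D_m.
\end{equation}
Let $D'_m$ be the Kolmogorov distance between the sum of four independent copies of $\bar X_m$ and $N(0,4v_m)$. We have $|\varphi_m^4-\chi_m^4|\lesssim|f_m|\chi_m^3+|f_m|^4$. In (\ref{eq:esseen}), we bound the first term by (\ref{eq:f1}). In the second, we bound two factors by (\ref{eq:f2}) and integrate the other two by (\ref{eq:f3}). For large $m$ and small $t_0$, with constants independent of $t_0$, this gives
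\[
D'_m\lesssim\frac{\log m}{\sqrt m}+\frac1{t_0\sqrt m}+t_0\log^2(1/t_0)\,D_m.
\]
Fixing $t_0$ small enough, we obtain $D'_m\leq C\log m/\sqrt m+D_m/4$.

Let $g$ attain the minimum in $\theta_n$, so that $g\leq\sqrt n$. Put $m=\lfloor(n-3g)/4\rfloor$. For large $n$ we have $n/9\leq m\leq n/4$. Discarding at most $3g+3$ sites of $\rho^{(n)}$ leaves four blocks of length $m$ separated by gaps of length $g$. Their state is within trace distance $3\beta(g)$ of $(\rho^{(m)})^{\otimes4}$. By both parts of Lemma~\ref{lem:test} with $\eta=1/n$, the tail functions of $X_n$ and of the sum of four independent copies of $X_m$ are
\[
\big(C(g+\log n),\ 3\beta(g)+C/n\big)\text{-close}.
\]
By Lemmas~\ref{lem:cut} and~\ref{lem:fast}, their means and standard deviations differ by $O(g+1)$. The corresponding normal densities are $O(1/\sqrt n)$. Hence $D_n\leq D'_m+C\theta_n/\sqrt n$, and so
\[
\sqrt n\,D_n\leq C\theta_n+\tfrac34\sqrt m\,D_m.
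\]
Since $\theta_n$ is non-decreasing, induction gives $\sqrt n\,D_n\lesssim\theta_n$.

The Kolmogorov distance between $X_n$ and $N(ns,nV)$ is thus $O(\theta_n/\sqrt n)$, which tends to zero. Therefore $x(u\pm n^{-1/2})=ns+\sqrt{nV}\,\Phi^{-1}(u)+O(\theta_n)$. Lemma~\ref{lem:quant} with $\delta=n^{-1/2}$ completes the proof.
\end{IEEEproof}

The order $\log n$ cannot be lowered in general. Already for classical non-lattice i.i.d.\ sources, the remainder for $S_0^\eps$ is $-\frac12\log n+O(1)$ \cite{Str62}.

\section{Rates of Mixing}
Two standard classes of sources mix exponentially. The first consists of finitely correlated sources \cite{FNW92} with primitive memory. Here a fixed channel maps a finite-dimensional memory to one output and a new memory. We assume that the induced channel on the memory has $1$ as a simple eigenvalue and no other eigenvalue of modulus one. Its $g$-th power then converges exponentially fast, in the diamond norm, to the channel that prepares the stationary memory state. This distance bounds $\beta(g)$.

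The second class consists of the Gibbs states of translation-invariant finite-range spin chains, at any positive temperature. For these, the mutual information between two intervals decays exponentially with their distance, uniformly in their lengths \cite{BCP22}, and Pinsker's inequality bounds $\beta(g)$. Applying a fixed channel to each site cannot increase $\beta$. Theorem~\ref{thm:fast} therefore also covers noisy or partly measured versions of both classes.

We close by showing that the summability condition is sharp.
\begin{theorem}\label{thm:sharp}
Let $b(1)\geq b(2)\geq\cdots>0$ and $\sum_gb(g)=\infty$. There is a stationary ergodic classical source on at most three letters, with $\beta(g)\leq b(g)$ for all $g\geq1$, that has the following property. For every $\alpha\neq1$ there is an $\eps\in(0,1)$ such that $S^\eps_\alpha(\rho^{(n)})-ns$ is not $O(\sqrt n)$, where $s$ is the entropy rate.
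\end{theorem}
\begin{IEEEproof}
By Cauchy's condensation test, $\min(b(g),1/g)$ is still non-summable, so we may assume $b(g)\to0$. Put $\kappa_j=(b(2^j)-b(2^{j+1}))/3$ for $j\geq0$. Then $6\sum_j2^j\kappa_j\geq\sum_j2^jb(2^j)=\infty$.

For every $j$, place on each interval of $2^j$ sites an independent Poisson number of covers, with mean $2^{-j}\kappa_j$. A site is uncovered with probability $p_0=e^{-b(1)/3}$. We consider two sources. The first outputs $0$ at covered sites and $1$ at uncovered sites. The second outputs $0$ at covered sites and an independent uniform letter from $\{1,2\}$ at uncovered sites.

The probability that some cover meets both of two intervals that are at least $g$ sites apart is at most $\sum_{2^j>g}\kappa_j\leq b(g)/3$. Removing such covers makes the outputs on the two intervals independent. The joint law is thus within $b(g)/3$ of a product law, and hence within $b(g)$ of the product of its marginals. So both sources have $\beta(g)\leq b(g)$ and are ergodic.

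Suppose that neither source has the stated property. By Lemma~\ref{lem:quant}, all quantiles of $(X_n-ns)/\sqrt n$ are then bounded in $n$, so this sequence is tight for each source. The two information variables differ by $N_n\log2$, where $N_n$ counts the uncovered sites in $\{1,\ldots,n\}$. Hence $(N_n-a_n)/\sqrt n$ is tight for some constants $a_n$.

Fix $J$. Let $\xi_x$ indicate that no cover of length at most $2^J$ contains $x$, and let $\zeta_x$ indicate the same for the longer covers. These processes are independent, and $N_n=\sum_{x=1}^n\xi_x\zeta_x$. The Poisson formula gives
\[
\Cov(\xi_0,\xi_k)\geq p_0^2\sum_{j\leq J}\kappa_j(1-2^{-j}|k|)_+,\qquad\E\zeta_0\zeta_k\geq p_0^2,
\]
and the covariance vanishes for $|k|\geq2^J$. By the ergodic theorem for $\zeta$, almost surely
\[
\frac1n\Var(N_n\mid\zeta)\to V_J:=\sum_k\Cov(\xi_0,\xi_k)\,\E\zeta_0\zeta_k\geq p_0^4\sum_{j\leq J}2^j\kappa_j.
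\]
Given $\zeta$, the summands of $N_n$ are uniformly bounded and $2^J$-dependent. Such sums are asymptotically normal when their variance divided by $n$ has a positive limit \cite{Ber73}. So for large $J$ and every $M>0$,
\[
\limsup_{n\to\infty}\Pr(|N_n-a_n|\leq M\sqrt n)\leq M/\sqrt{V_J}.
\]
Since $V_J\to\infty$, this contradicts tightness.
\end{IEEEproof}

\end{document}
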